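\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Finite-Sample Valid and Asymptotically Optimal Bootstrap Test for the Existence of Moments of GARCH Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper constructs a bootstrap test of the hypothesis that a GARCH($p,q$) process has a finite absolute moment of a given real order. The test keeps its level at every sample size, for every innovation distribution and on the whole compact parameter space, including boundary and unidentified points. Under the usual stationarity and identification conditions it is consistent, even if the innovations have no variance. Under the moment condition that earlier tests need for their asymptotic validity, it is asymptotically exact at the boundary of the null hypothesis. If the innovations also have finite Fisher information, it attains the semiparametric power envelope. For heavier tails, the accompanying confidence bound adapts to the optimal rate exponent.
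\end{abstract}

\section{Introduction}

The number of finite moments of a return series determines which limit theorems and risk measures can be applied to it. In a GARCH model this number depends on the coefficients and on the innovation distribution. Ling and McAleer (2002) characterize the existence of even moments. Heinemann (2019) builds a residual bootstrap test for GARCH($p,q$) processes on their criterion and studies its asymptotic size and consistency. Francq and Zako\"ian (2022) test for even moments as well, and gain efficiency from non-Gaussian quasi-maximum likelihood (QML). Real orders are treated by Berkes, Horv\'ath and Kokoszka (2003) for the GARCH($1,1$) model and by Francq and Zako\"ian (2021, 2024) for wider classes of first-order recursions.

These procedures control the level only in the limit, at an interior and identified parameter. Moreover, to test for a moment of order $2s$ of GARCH returns they require a moment of order $4s$ of the innovations, which the null hypothesis does not provide. For instance, Heinemann (2019) tests for a sixth moment, which calls for twelve innovation moments, on data whose residuals are fitted by a Student distribution with nine degrees of freedom.

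This paper removes these restrictions for all $p$, $q$ and all real $s>0$. The level of the proposed test is guaranteed \emph{at every sample size}, with \emph{no condition on the innovation distribution} and without identification (Theorem \ref{thm:main}). To first order the guarantee costs nothing: in the regular case, no test with locally correct asymptotic level has higher local power (Theorem \ref{thm:opt}). To our knowledge, no test for the existence of moments with both properties was available even for the GARCH($1,1$) model.

Several ingredients come from earlier work. The resampling step is Gaffke's (2005) test for a nonnegative mean, a variant of the Bayesian bootstrap (Rubin, 1981). Its finite-sample validity was proved by Vlassis and Thomas (2026). For a bounded mean, validity and efficiency are combined by Romano and Wolf (2000) and Ming et al.\ (2026). We maximize a $p$-value over a confidence set as in Berger and Boos (1994), and we remove the effect of the unknown coefficients as in Neyman (1959). Distribution-free confidence sets for GARCH coefficients are studied by Cs\'aji (2016), and efficient scores by Drost and Klaassen (1997). The task here is to reduce the moment criterion to a hypothesis on a nonnegative mean, with explicit error bounds and no first-order loss. The criterion has in general no closed form, and it involves innovations and presample values that are not observed.

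Section \ref{sec:model} introduces the model and the criterion. Section \ref{sec:est} gives confidence sets for the parameters and for the criterion. Section \ref{sec:boot} describes the bootstrap, and Section \ref{sec:test} contains the test and the main results. Section \ref{sec:conc} discusses limitations. All proofs are in the Appendix.

\section{Model}\label{sec:model}

Let $q\ge1$, $p\ge0$ and
\begin{align}\label{eq:model}
\epsilon_t=\sigma_t\eta_t,\qquad \sigma_t^2=1+\sum_{i=1}^q\alpha_{0i}\epsilon_{t-i}^2+\sum_{j=1}^p\beta_{0j}\sigma_{t-j}^2 ,
\end{align}
with i.i.d.\ innovations $\eta_t$. Since $\eta_t$ need not have a variance, we fix the scale through the intercept. A model with intercept $\omega_0>0$ takes this form after dividing $\sigma_t$ and multiplying $\eta_t$ by $\sqrt{\omega_0}$. We write $X_t=\epsilon_t^2$, $Z_t=\eta_t^2$, $F$ for the law of $Z_t$, and $\theta_0=(\alpha_{01},\dots,\alpha_{0q},\beta_{01},\dots,\beta_{0p})'\in[0,\infty)^d$ with $d=p+q$.

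Put $r=p\vee q$, set missing coefficients to zero and define the $r\times r$ matrix
\begin{align*}
A(\theta,z)=\begin{pmatrix}\alpha_1z+\beta_1&1&&\\ \vdots&&\ddots&\\ \alpha_{r-1}z+\beta_{r-1}&&&1\\ \alpha_rz+\beta_r&0&\cdots&0\end{pmatrix}.
\end{align*}
Let $x_t\in\R^r$ have first entry $\sigma_t^2$ and, for $i\ge2$, $i$th entry $\sum_{j=i}^r(\alpha_{0j}X_{t+i-1-j}+\beta_{0j}\sigma^2_{t+i-1-j})$. Then $x_{t+1}=A(\theta_0,Z_t)x_t+e_1$, where $e_i$ is the $i$th unit vector.

Fix $s>0$, and let $|\cdot|$ be the sum of the absolute entries of a vector or matrix. For $x\in[0,\infty)^r$ and a law $G$ on $[0,\infty)$ with finite $s$th moment, set
\begin{align}\label{eq:tau}
f_j(x,\theta,G)=\int\big|A(\theta,z_j)\cdots A(\theta,z_1)x\big|^s\,G^{\otimes j}(dz),\qquad \tau(\theta,G)=\lim_{j\to\infty}f_j(\mathbf 1,\theta,G)^{1/j},
\end{align}
where $\mathbf 1=(1,\dots,1)'$. By submultiplicativity the limit exists and equals the infimum. If $\int z^sdG=\infty$, set $\tau(\theta,G)=\infty$. The function $\tau$ is nondecreasing in $\theta$, and in $G$ for the stochastic order. The quantity of interest is $T=\tau(\theta_0,F)$. The following criterion is of a familiar type (cf.\ Kesten, 1973).

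\begin{proposition}\label{prop:crit}
Let $\sum_j\beta_{0j}<1$. A strictly stationary solution of \eqref{eq:model} in which $\sigma_t$ is a function of past innovations satisfies $\EE|\epsilon_t|^{2s}<\infty$ if and only if $T<1$.
\end{proposition}

For integer $s$, a finite $T$ is the spectral radius of $\EE[A(\theta_0,Z_t)^{\otimes s}]$. This is the criterion of Ling and McAleer (2002), written for a shorter state vector.\footnote{The displayed formulas in Heinemann (2019) use the spectral norm, while the introduction there refers to the spectral radius. It is the radius that decides whether the moment exists.}

We next differentiate $\tau$. Let $[z]$ be the point mass at $z$ and $\bar G(z)=G((z,\infty))$. For a signed measure $\Delta$ of total mass zero, put
\begin{align*}
\|\Delta\|=\int_0^\infty v(z)\,\big|\Delta((z,\infty))\big|\,dz,\qquad v(z)=z^{a-1}(1\vee z)^{s-a},\qquad a=\frac{1\wedge s}{2}.
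\end{align*}
The vector $\theta e^u$ is formed entrywise, and $\partial/\partial\log\theta$ has entries $\theta_i\,\partial/\partial\theta_i$.

\begin{proposition}\label{prop:diff}
Suppose that $\theta_0$ has positive entries, $F\ne[0]$ and $\EE Z_t^s<\infty$. Then $0<T<\infty$. There are a vector $\nabla\in\R^d$ and a strictly increasing function $w$, with $\EE w(Z_t)=0$ and $|w(z)|\le C(1+z)^s$, such that
\begin{align}\label{eq:diff}
\log\tau(\theta_0e^u,G)=\log T+\nabla'u+\int w\,dG+O(\varrho^2\log^2\varrho)
\end{align}
as $\varrho=|u|+\|G-F\|\to0$. For some $c>0$, $w(z_2)-w(z_1)\ge c(z_2^s-z_1^s)$ whenever $z_2\ge z_1\ge1$.
\end{proposition}

\begin{example}
In the GARCH($1,1$) model, $T=\EE(\alpha_{01}Z_t+\beta_{01})^s$ and $w(z)=(\alpha_{01}z+\beta_{01})^s/T-1$. If the coefficients and the presample values were known, $T\le1$ would be an upper bound on the mean of an observed nonnegative variable. Such a hypothesis can be tested without further moments.
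\end{example}

\section{Estimation}\label{sec:est}

The finite-sample statements use only the first of the following assumptions.

\begin{assumption}{(Parameter space and innovations)}\label{as:1}
$\theta_0$ lies in a known compact set $\Theta\subset\{\theta\in[0,\infty)^d:\sum_j\beta_j<1\}$. Equation \eqref{eq:model} holds for $t\ge1$, and $\eta_1,\eta_2,\dots$ are i.i.d.\ and independent of the presample values.
\end{assumption}

\begin{assumption}{(Stationarity)}\label{as:2}
$\{\epsilon_t\}$ is a solution as in Proposition \ref{prop:crit}, and $\EE X_t^\iota<\infty$ for some $\iota\in(0,1]$.
\end{assumption}

Under Assumption \ref{as:2}, let $\sigma_t^2(\theta)$ be the stationary solution of $\sigma_t^2(\theta)=1+\sum_i\alpha_iX_{t-i}+\sum_j\beta_j\sigma_{t-j}^2(\theta)$. Put $D_t(\theta)=\partial\log\sigma_t^2(\theta)/\partial\log\theta$, $D_t=D_t(\theta_0)$, $\Omega=\EE D_t$ and $\Sigma=\Var D_t$.

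\begin{assumption}{(Identification)}\label{as:3}
$\theta_0$ is an interior point of $\Theta$, $F$ is not a point mass, $\Sigma$ is nonsingular, and $\sigma_t^2/\sigma_t^2(\theta)$ is almost surely constant only for $\theta=\theta_0$.
\end{assumption}

These are the usual conditions. The last two follow from the first two if $\sum_i\alpha_{0i}z^i$ and $1-\sum_j\beta_{0j}z^j$ have no common root, by the arguments of Francq and Zako\"ian (2004).

We observe $\epsilon_1,\dots,\epsilon_n$ and treat the presample values as parameters. A \emph{candidate} is a pair $\vartheta=(\theta,y)\in\Theta\times[0,\infty)^r$. With $y_t=0$ for $t>r$, its volatilities and residuals are
\begin{align*}
\tilde\sigma_t^2(\vartheta)=1+y_t+\sum_{i=1}^{r\wedge(t-1)}\big(\alpha_iX_{t-i}+\beta_i\tilde\sigma_{t-i}^2(\vartheta)\big),\qquad \eta_t(\vartheta)=\frac{\epsilon_t}{\tilde\sigma_t(\vartheta)},\qquad Z_t(\vartheta)=\eta_t^2(\vartheta).
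\end{align*}
The true candidate $\vartheta_0=(\theta_0,y^0)$, with $y^0=x_1-e_1$, reproduces the innovations exactly. We write $\tilde D_t(\theta)=\partial\log\tilde\sigma_t^2(\theta,0)/\partial\log\theta$.

Choose integers $2\le k\le m$ and $b\ge1$. The first $2rm$ observations serve to check $y$. The \emph{pilot sample} is $P=\{2rm+2k+1,\dots,2rm+2k+m\}$. The later observations are cut into as many consecutive stretches of length $2k+b$ as fit, say $N\ge1$. The last $b$ indices of stretch $j$ form the block $I_j$, and $I=\bigcup_jI_j$. Averages over $t\in P$ and $t\in I$ are written $\av{\cdot}_P$ and $\av{\cdot}_I$. Set
\begin{align*}
c_n=\sqrt{k/m},\qquad \delta_n=k/m+2(m+k+d+1)e^{-k}.
\end{align*}

\begin{assumption}{(Tuning)}\label{as:4}
$k/\log n$, $b/k$ and $n/m$ tend to infinity, while $b$ and $n/m$ are $n^{o(1)}$.
\end{assumption}

An example is $k=\lceil\log^2n\rceil$, $b=k^2$ and $m=\lceil n/k\rceil$. Assumption \ref{as:4} implies $\delta_n\to0$.

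Let $H(z)=z/(1+z)$ and fix a dense sequence $\theta^{(1)},\theta^{(2)},\dots$ in $\Theta$. The confidence set $\mathcal C_n$ consists of the candidates that pass two checks.
\begin{enumerate}[(C1)]
\item With $\mu_j=\min\{Z_t(\vartheta):(j-1)r<t\le jr\}$, we have $\max_{j\le m}\mu_j\ge\max_{2m-k<j\le2m}\mu_j$.
\item We have $\big|\av{(\chi_t-\av{\chi_t}_P)H(Z_t(\vartheta))}_P\big|\le2c_n$ for each of the $k+d$ instruments
\[
\chi_t=H\big(\tilde\sigma_t^2(\theta^{(i)},0)/\tilde\sigma_t^2(\theta,0)\big),\ \ i\le k,\qquad \chi_t=1\wedge\big(\tilde D_{t,i}(\theta)/k\big),\ \ i\le d .
\]
\end{enumerate}
The first check rules out very large presample values, and the second rules out predictable residuals. Let $G_\vartheta$ be the empirical law of $Z_t(\vartheta)$, $t\in P$. Let $G_\vartheta^-$ be the law on $[0,\infty)$ with survival function $\big(\bar G_\vartheta(z)^{1/2}-c_n\big)_+^2$ for $z\ge0$. Define\footnote{We use $\inf\emptyset=\infty$ and $\sup\emptyset=0$. All extrema are of Borel functions over Borel sets, and hence universally measurable.}
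\begin{align*}
\underline T_n=\inf_{\vartheta\in\mathcal C_n}\tau(\theta,G_\vartheta^-).
\end{align*}

\begin{theorem}{(Lower confidence bound)}\label{thm:bound}
Under Assumption \ref{as:1}, $\PP[\underline T_n\le T]\ge1-\delta_n$. Under Assumptions \ref{as:1}--\ref{as:4} the following statements hold.
\begin{enumerate}[(i)]
\item $\underline T_n\to T$ in probability, also when $T=\infty$.
\item If $\bar F(z)=O(z^{-s\nu})$ with $1<\nu\le2$, then $T-\underline T_n=O_p(n^{-1+1/\nu+\varepsilon})$ for every $\varepsilon>0$.
\item Suppose that $\bar F(z)\asymp z^{-s\nu}$ as $z\to\infty$, with $1<\nu\le2$. Let $T_n^\dagger$ be any lower confidence bound for $T$ with coverage at least $1-\alpha$ whenever Assumption \ref{as:1} holds. For each $\varepsilon>0$ there is $c>0$ with $\liminf_n\PP[T-T_n^\dagger\ge cn^{-1+1/\nu}]\ge1-\alpha-\varepsilon$.
\end{enumerate}
\end{theorem}

Thus $\underline T_n$ attains the best exponent without knowledge of $\nu$. It is too conservative to detect alternatives at distance $n^{-1/2}$, and this is where the bootstrap enters.

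\section{Bootstrap}\label{sec:boot}

Let $\mathbb S=\{x\in[0,\infty)^r:|x|=1\}$ and $\kappa(G)=\int(1\wedge z)^sdG$. For $x\in\mathbb S$, $\theta\ne0$ and $G\ne[0]$ we have $f_j(x,\theta,G)>0$, because $A(\theta,z)$ has no zero column when $z>0$. Finite-horizon versions of $\log\tau$, $\nabla$ and $w$ are given by
\begin{align*}
L_j(x,\theta,G)&=\log\frac{f_{j+1}(x,\theta,G)}{f_j(x,\theta,G)},\qquad \nabla_j(x,\theta,G)=\frac{\partial L_j(x,\theta,G)}{\partial\log\theta},\\
w_j(z;x,\theta,G)&=\frac{d}{d\varepsilon}L_j\big(x,\theta,G+\varepsilon([z]-G)\big)\Big|_{\varepsilon=0}.
\end{align*}
We write $\nabla^+$ and $\nabla_j^+$ for the sums of the first $q$ entries of $\nabla$ and $\nabla_j$. A dot denotes the derivative with respect to $\log\eta^2$. That is, $\dot\chi=\eta\chi'(\eta)/2$ for a function of $\eta$ and $\dot\chi=z\chi'(z)$ for a function of $z=\eta^2$. Let $U(\eta)=\eta/\sqrt{1+\eta^2}$ and $B=(U,U^2,\dots,U^k)'$. Finally, $G^K$ is the image of $G$ under $z\mapsto z\wedge K$, and we take $K=n^{1/(2s)}$.

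\begin{algorithm}{\textit{(Weighted block bootstrap)}}\label{alg}
Fix a candidate $\vartheta$ and $x\in\mathbb S$.
\begin{enumerate}
\item Set $W(z)=L_k(x,\theta,G_\vartheta^K)+w_k(z\wedge K;x,\theta,G_\vartheta^K)-R$, where
\[
R=2\bigg(\frac{(1\vee s)(k+1)}{\kappa(G^-_\vartheta)}\int_0^Kv(z)\,c_n\big(2\bar G_\vartheta(z)^{1/2}+c_n\big)\,dz\bigg)^2 .
\]
\item For each $t>k$, run the model with parameter $\theta$ and zero presample values on the squared innovations $Z_{t-k}(\vartheta),\dots,Z_{t-1}(\vartheta)$. Let $D_t^\circ(\vartheta)$ be the value of $\tilde D_{k+1}(\theta)$ for these $k$ artificial observations. With $\nabla_k=\nabla_k(x,\theta,G_\vartheta^K)$, put
\[
V_t(\vartheta)=D_t^\circ(\vartheta)-\frac1k\sum_{i=1}^kD_{t-i}^\circ(\vartheta),\qquad \hat\gamma=\av{D_t^\circ(\vartheta)V_t(\vartheta)'}_P^{-1}\big(\nabla_k-\nabla_k^+\av{D_t^\circ(\vartheta)}_P\big).
\]
\item With all averages evaluated at the residuals $\eta_t(\vartheta)$, put
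\[
\hat\lambda=\big(\av{BB'}_P-\av{B}_P\av{B}_P'+k^{-1}\mathrm{Id}\big)^{-1}\av{\dot B}_P,\qquad \hat\psi(\eta)=\frac{\hat\lambda'(B(\eta)-\av{B}_P)}{\hat\lambda'\av{\dot B}_P}.
\]
\item Compute $\Lambda=b\big(1+\sup_z(-W(z))_++k|\hat\gamma|\sup_\eta|\hat\psi(\eta)|\big)$ and the block sums
\[
Y_j=\sum_{t\in I_j}\Big\{W(Z_t(\vartheta))+\hat\gamma'V_t(\vartheta)\,\hat\psi(\eta_t(\vartheta))\Big\},\qquad j=1,\dots,N.
\]
\item Draw i.i.d.\ standard exponential weights $\xi_0^*,\dots,\xi_N^*$. With $\PP^*$ denoting probability given the data, return
\[
p_n^*(\vartheta,x)=\PP^*\bigg[\sum_{j=1}^N\xi_j^*Y_j\le\xi_0^*\Lambda\bigg].
\]
\end{enumerate}
If $\theta=0$, if $\kappa(G_\vartheta^-)=0$, or if the matrix in step 2 is singular, return $p_n^*(\vartheta,x)=1$ instead.
\end{algorithm}

Step 1 linearizes $\log\tau$ and subtracts a bound for the linearization error. At the true candidate the second summand of $Y_j$ has mean exactly zero, whatever the pilot estimates are. Its role is to cancel the first-order dependence of the first summand on $\theta$. Step 3 is a penalized score estimator of the kind proposed by Cox (1985).

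To describe the limit, let $\mathcal P$ be the set of polynomials in $U$. Following Huber (1981), define the Fisher information variationally by
\[
\mathcal I=\sup_{\chi\in\mathcal P}\big\{2\EE\dot\chi(\eta_t)-\Var\chi(\eta_t)\big\}.
\]
Small multiples of $U^2$ show that $\mathcal I>0$ when $F\ne[0]$. The set $\mathcal P$ is dense in $L^2$ of the innovation law. Hence, if $\mathcal I<\infty$, there is a unique square-integrable $\psi_0$ with $\EE[\psi_0\chi]=\EE\dot\chi$ for all $\chi\in\mathcal P$. It has mean zero and variance $\mathcal I$, and we put $\psi=\psi_0/\mathcal I$. If $\mathcal I=\infty$, we put $\psi=0$. With $g=\nabla-\nabla^+\Omega$, define
\begin{align}\label{eq:phi}
\varphi_t=w(Z_t)+g'\Sigma^{-1}(D_t-\Omega)\psi(\eta_t),\qquad \varsigma^2=\EE\varphi_t^2=\EE w^2(Z_t)+\frac{g'\Sigma^{-1}g}{\mathcal I},
\end{align}
and $S_n=n^{-1/2}\sum_{t=1}^n\varphi_t$. Let $\Phi$ be the standard normal distribution function.

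\begin{theorem}{(Uniform bootstrap consistency)}\label{thm:boot}
Suppose that Assumptions \ref{as:1}--\ref{as:4} hold, $T=1$ and $\EE|\eta_t|^{4s}<\infty$. Then $0<\varsigma<\infty$, $S_n\overset{d}{\to}N(0,\varsigma^2)$ and
\[
\sup_{\vartheta\in\mathcal C_n,\ x\in\mathbb S}\big|p_n^*(\vartheta,x)-\Phi(-S_n/\varsigma)\big|\overset{p}{\to}0 .
\]
\end{theorem}

The limit is the same for all candidates, so nothing is lost asymptotically by using the least favorable one.

\section{Bootstrap Test for the Existence of Moments}\label{sec:test}

As in Heinemann (2019), we test the closed hypothesis $\bar H_0:T\le1$ against $\bar H_1:T>1$. By Proposition \ref{prop:crit}, $\bar H_0$ contains every stationary model with $\EE|\epsilon_t|^{2s}<\infty$. The test rejects at level $\alpha\in(0,1)$ if $\hat p_n\le\alpha$, where
\begin{align}\label{eq:p}
\hat p_n=\delta_n+\sup\big\{p_n^*(\vartheta,x):\ \vartheta\in\mathcal C_n,\ \tau(\theta,G_\vartheta^-)\le1,\ x\in\mathbb S\big\}.
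\end{align}
If the sample is too short to contain a block, we set $\hat p_n=1$.

\begin{theorem}{(Level, consistency and exactness)}\label{thm:main}
Let $s>0$ be any real number.
\begin{enumerate}[(i)]
\item If Assumption \ref{as:1} holds and $T\le1$, then
\[
\PP[\hat p_n\le\alpha]\le\alpha\qquad\text{for all $n$, all $\alpha\in(0,1)$ and all choices of $k$, $m$ and $b$.}
\]
\item If Assumptions \ref{as:1}--\ref{as:4} hold and $1<T\le\infty$, then $\PP[\hat p_n\le\alpha]\to1$.
\item Under the conditions of Theorem \ref{thm:boot}, $\hat p_n=\Phi(-S_n/\varsigma)+o_p(1)$. In particular, $\PP[\hat p_n\le\alpha]\to\alpha$.
\end{enumerate}
\end{theorem}

Local power is studied under one further condition.

\begin{assumption}{(Finite information)}\label{as:5}
$\eta_t$ has a locally absolutely continuous density $\mathfrak f$ with $\int(1+\eta\mathfrak f'/\mathfrak f)^2\mathfrak f\,d\eta<\infty$.
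\end{assumption}

Integration by parts then gives $\psi_0=-(1+\eta\mathfrak f'/\mathfrak f)/2$. Let $h=(u,\chi)$, where $u\in\R^d$ and $\chi\in\mathcal P$ has mean zero. Let $\PP_{n,h}$ be the law of the stationary process with coefficients $\theta_0e^{u/\sqrt n}$ and innovation density $(1+\chi/\sqrt n)\mathfrak f$. If $T=1$, Proposition \ref{prop:diff} shows that its criterion equals $1+\lambda_h/\sqrt n+o(n^{-1/2})$, where $\lambda_h=\nabla'u+\EE[w(Z_t)\chi(\eta_t)]$.

\begin{theorem}{(Optimal local power)}\label{thm:opt}
Under the conditions of Theorem \ref{thm:boot} and Assumption \ref{as:5}, we have for every $h$
\begin{align}\label{eq:power}
\PP_{n,h}[\hat p_n\le\alpha]\to\Phi\big(\lambda_h/\varsigma-\Phi^{-1}(1-\alpha)\big).
\end{align}
Consider any sequence of tests based on $\epsilon_1,\dots,\epsilon_n$ whose rejection probability under $\PP_{n,h}$ has limit superior at most $\alpha$ whenever $\lambda_h<0$. For every $h$ with $\lambda_h>0$, the limit superior of its power is at most the right-hand side of \eqref{eq:power}.
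\end{theorem}

\begin{remark}
Suppose in addition that the kurtosis $\mu_4$ of $\eta_t$ is finite. In the present parametrization, the standard expansion of the Gaussian QML estimator $\theta_0e^{\hat u}$ reads $\sqrt n\,\hat u=\Sigma^{-1}n^{-1/2}\sum_t(D_t-\Omega)(Z_t/\EE Z_t-1)+o_p(1)$. The computation leading to \eqref{eq:first} then shows that the plug-in statistic has the variance in \eqref{eq:phi} with $\mu_4-1$ in place of $1/\mathcal I$. By the Cauchy--Schwarz inequality $\mu_4-1\ge1/\mathcal I$, with equality only if $\psi_0$ is affine in $\eta^2$. For Student innovations with nine degrees of freedom the two factors are $16/5$ and $8/3$. With these innovations the sixth moment lies outside the scope of the plug-in theory, whereas Theorem \ref{thm:main}(i)--(ii) applies, as does Theorem \ref{thm:bound} with $\nu=3/2$.
\end{remark}

\begin{remark}
The hypotheses cannot be interchanged in Theorem \ref{thm:main}(i), by the argument of Bahadur and Savage (1956). Mix the innovation law, with weight $\varepsilon$, with a law that has no moment of order $2s$. This gives $T=\infty$ and moves the law of the sample by at most $n\varepsilon$ in total variation. Hence a test of $T\ge1$ that has level $\alpha$ under Assumption \ref{as:1} has power at most $\alpha$.
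\end{remark}

\section{Concluding Remarks}\label{sec:conc}

The existence of a moment of any positive order of a GARCH($p,q$) process can be tested with a finite-sample guarantee that holds for all innovation distributions, and with optimal local power in the regular case. The contribution is theoretical and no simulations are reported. The corrections $R$ and $\delta_n$ are worst-case bounds. With the tuning given as an example, the test will be very conservative, or even unable to reject, at sample sizes common in finance. Computing \eqref{eq:p} also requires a nonconvex, though finite-dimensional, maximization. Sharper corrections, and the asymmetric models mentioned by Heinemann (2019), are not treated here.

\appendix
\section{Auxiliary Results and Proofs}

Constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. We write $A_t=A(\theta_0,Z_t)$ and omit arguments of $f_j$ and $L_j$ that are held fixed.

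\begin{proof}[Proof of Proposition \ref{prop:crit}]
Iteration gives $x_t=\sum_{j<J}A_{t-1}\cdots A_{t-j}e_1+A_{t-1}\cdots A_{t-J}x_{t-J}$. If $T<1$, the last term tends to zero in probability and the series converges in $L^s$. Since also $\EE Z_t^s<\infty$, we obtain $\EE X_t^s<\infty$.

Conversely, let $\EE X_t^s<\infty$. Then $\EE Z_t^s<\infty$, because $\sigma_t\ge1$. Also $\EE\sigma_t^{2s}<\infty$: this follows from independence if $F\ne[0]$, and otherwise $\sigma_t$ is constant. So $\EE|x_t|^s<\infty$. The terms of the series are dominated by $x_t$ and tend to zero almost surely, whence $f_j(e_1)\to0$. As $A_te_i=e_{i-1}$ for $i\ge2$, we have $f_j(e_i)=f_{j-i+1}(e_1)$. Thus $f_j(\mathbf 1)<1$ for some $j$, and $T<1$.
\end{proof}

In the next lemma a direction is a pair $h=(u,\Delta)$, where $\Delta$ is a difference of laws with finite $s$th moments. We write $\partial_h$ for the derivative along $(\theta e^{\varepsilon u},G+\varepsilon\Delta)$ at $\varepsilon=0$. It is well defined because $f_j$ is a polynomial in the measure. Put $|h|_G=|u|+\|\Delta\|/\kappa(G)$.

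\begin{lemma}\label{lem:smooth}
Let $j\ge1$, $x\in\mathbb S$ and $\theta\ne0$, and let $G\ne[0]$ have a finite $s$th moment. With $C$ depending only on $s$,
\[
|\partial_hL_j|\le Cj|h|_G,\qquad |\partial_{h_1}\partial_{h_2}L_j|\le C(j+1)^2|h_1|_G|h_2|_G .
\]
If $u_1=u_2=0$, the second bound holds with $C=4(1\vee s)^2$. Furthermore, $|\dot w_j(z)|+|\ddot w_j(z)|\le Cj(1+z)^s/\kappa(G)$ and $\int\dot w_j\,dG=\nabla_j^+$.
\end{lemma}

\begin{proof}
The polynomial $\Pi=|A(\theta,z_j)\cdots A(\theta,z_1)x|$ has nonnegative coefficients. It is affine in each $z_i$ and has degree at most $j$ in $\theta$. Single out two of the $z_i$ and relabel them $z_1,z_2$. Let $\Pi_i=z_i\,\partial\Pi/\partial z_i$ and $\Pi_{12}=z_1z_2\,\partial^2\Pi/\partial z_1\partial z_2$, and let $\Pi^\circ$ be the value of $\Pi$ at $z_1=z_2=1$. Then $0\le\Pi_{12}\le\Pi_i\le\Pi$ and
\[
\prod_{i=1,2}(1\wedge z_i)\,\Pi^\circ\le\Pi\le\prod_{i=1,2}(1\vee z_i)\,\Pi^\circ,\qquad \Pi_1\Pi_2\le\prod_{i=1,2}z_i(1\vee z_i)\,(\Pi^\circ)^2 .
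\]
We may assume $\Pi^\circ>0$. Since $a\le1/2$, both $\Pi_{12}/\Pi$ and $\Pi_1\Pi_2/\Pi^2$ are at most $(\Pi_1\Pi_2/\Pi^2)^a$. Using $2a\le s$, we get for $z_1,z_2>0$
\begin{align*}
\Big|\frac{\partial^2\Pi^s}{\partial z_1\partial z_2}\Big|&=\frac{\Pi^s}{z_1z_2}\Big|s\frac{\Pi_{12}}{\Pi}+s(s-1)\frac{\Pi_1\Pi_2}{\Pi^2}\Big|\\
&\le(1\vee s)^2\frac{\Pi^{s-2a}(\Pi_1\Pi_2)^a}{z_1z_2}\le(1\vee s)^2(\Pi^\circ)^sv(z_1)v(z_2).
\end{align*}
Two integrations by parts bound $|\iint\Pi^sd\Delta_1d\Delta_2|$ by $(1\vee s)^2(\Pi^\circ)^s\|\Delta_1\|\|\Delta_2\|$. Moreover, $(\Pi^\circ)^s\kappa(G)^2\le\iint\Pi^sdG\,dG$. Integrating out the other arguments and summing over ordered pairs gives
\[
|\partial_{h_1}\partial_{h_2}f_j|\le(1\vee s)^2j^2|h_1|_G|h_2|_Gf_j\qquad\text{if }u_1=u_2=0 .
\]
With only one argument singled out, we have $\partial\Pi^s/\partial z_1\le s\Pi^{s-a}\Pi_1^a/z_1\le s(\Pi^\circ)^sv(z_1)$. Hence $|\partial_hf_j|\le sj|h|_Gf_j$ if $u=0$.

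A derivative in direction $(u,0)$ multiplies each monomial of $\Pi$ or $\Pi_1$ by a number of modulus at most $j|u|$. So each such derivative multiplies the bounds on $\Pi^s$ and on $\partial\Pi^s/\partial z_1=s\Pi^{s-1}\Pi_1/z_1$ by at most $Cj|u|$. The bounds on $L_j=\log f_{j+1}-\log f_j$ follow by the chain rule.

Next, $w_j=\zeta_{j+1}-\zeta_j$, where, with the $z_i$ drawn independently from $G$,
\begin{align}\label{eq:zeta}
\zeta_j(z)=\sum_{i=1}^j\big(\EE[\Pi^s\mid z_i=z]/f_j-1\big).
\end{align}
The first two derivatives of $\Pi^s$ in $\log z_i$ are bounded by $C\Pi^s$, and $\EE[\Pi^s\mid z_i=z]\le(1+z)^sf_j/\kappa(G)$. This bounds $\dot w_j$ and $\ddot w_j$. Finally, multiplying all $z_i$ by a constant has the same effect on $\Pi$ as multiplying $\alpha_1,\dots,\alpha_q$ by it. Differentiating this identity gives $\int\dot w_jdG=\nabla_j^+$.
\end{proof}

Part (ii) of the next lemma is a uniform version of the spectral gap known for products of nonnegative matrices (cf.\ Buraczewski et al., 2014). Its proof uses the coupling method of Hairer, Mattingly and Scheutzow (2011).

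\begin{lemma}\label{lem:gap}
(i) In the setting of Lemma \ref{lem:smooth}, $\min_{x\in\mathbb S}L_j(x)\le\log\tau(\theta,G)\le\max_{x\in\mathbb S}L_j(x)$.

(ii) Let $M>1$. There are $C$ and $\rho$ such that $|L_j(x,\theta,G)-\log\tau(\theta,G)|\le C\rho^j$ for all $j$ and $x\in\mathbb S$, whenever $\theta\in[1/M,M]^d$, $G([1/M,M])\ge1/M$ and $\int(1\vee z)^sdG\le M$.
\end{lemma}

\begin{proof}
Write $A(z)=A(\theta,z)$. The function $L_j$ is continuous on $\mathbb S$, and $f_{j+1}(x)=\int f_j(A(z)x)\,G(dz)$. If $f_{j+1}\ge cf_j$ on $\mathbb S$, then homogeneity and iteration give $f_{j+i}\ge c^if_j$, so $\tau\ge c$. The upper bound is analogous. This proves (i).

For (ii) we show that the oscillation of $\phi_j=f_{j+1}/f_j$ decays geometrically. For nonzero $x,y\ge0$, let $d_H(x,y)=\inf\{\log(c_2/c_1):c_1x\le y\le c_2x,\ c_1>0\}\in[0,\infty]$ be Hilbert's projective distance. Nonnegative matrices do not increase it. A matrix with positive entries contracts it and has an image of finite diameter, with constants depending only on bounds for the entries (Birkhoff, 1957). A product of $r$ matrices $A(z_i)$ with $z_i\in[1/M,M]$ has entries in a fixed compact subset of $(0,\infty)$. Let $\rho_0<1$ be a common contraction factor of these products.

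Let $l$ be a multiple of $r$, to be chosen below, and put $\mathbf A_z=A(z_l)\cdots A(z_1)$. Then
\[
\phi_{j+l}(x)=\int\phi_j(\mathbf A_zx)\,Q_x(dz),\qquad Q_x(dz)=\frac{f_j(\mathbf A_zx)}{f_{j+l}(x)}\,G^{\otimes l}(dz).
\]
Here $Q_x$ is a probability measure under which $\mathbf A_zx\ne0$. Each $f_j$ is nondecreasing and homogeneous of degree $s$, and $(1\wedge z)A(1)\le A(z)\le(1\vee z)A(1)$. This has two consequences.
\begin{enumerate}[(a)]
\item The $Q_x$-density of $(z_1,\dots,z_i)$ with respect to $G^{\otimes i}$ is at least $M^{-(s+1)i}$ on $[1/M,M]^i$. This minorant does not depend on $x$ and has mass at least $\pi^i$, where $\pi=M^{-s-2}$.
\item $Q_y\ge e^{-sd_H(x,y)}Q_x$. So the total variation distance between $Q_x$ and $Q_y$ is at most $sd_H(x,y)$.
\end{enumerate}
Put $\varepsilon=\pi^r(1-\rho_0)/(2s)$ and $d_\varepsilon=1\wedge(d_H/\varepsilon)$. Choose $l$ so large that $d_\varepsilon(\mathbf A_zx,\mathbf A_zy)\le1/2$ for all $x,y$ and all $z\in[1/M,M]^l$. Let $\mathcal L_j$ be the Lipschitz constant of $\phi_j$ for $d_\varepsilon$. It bounds the oscillation of $\phi_j$.

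If $d_H(x,y)<\varepsilon$, then (b) and (a) with $i=r$ give
\[
|\phi_{j+l}(x)-\phi_{j+l}(y)|\le\mathcal L_j\big(s\varepsilon+1-\pi^r(1-\rho_0)\big)d_\varepsilon(x,y).
\]
Otherwise $d_\varepsilon(x,y)=1$, and (a) with $i=l$ gives the bound $\mathcal L_j(1-\pi^l/2)$. Thus $\mathcal L_{j+l}\le\rho\mathcal L_j$.

From $c(1\wedge z)|x|\le|A(z)x|\le C(1\vee z)|x|$ we get $c\le\phi_j\le C$. Monotonicity and homogeneity give $|\log\phi_j(x)-\log\phi_j(y)|\le sd_H(x,y)$. Hence $\mathcal L_j\le C$ for all $j$, and therefore $\mathcal L_j\le C\rho^j$. Part (i) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diff}]
Lemma \ref{lem:gap}(i) gives $0<T<\infty$. The integral of a function whose derivative is bounded by $Cv$ is Lipschitz continuous for $\|\cdot\|$. So there are $M$ and $\varrho_0\le1$ such that, on the ball $\varrho\le\varrho_0$, Lemma \ref{lem:gap}(ii) applies and $\kappa$ is bounded away from zero.

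Fix $x,y\in\mathbb S$. On this ball $L_{j+1}(y)-L_j(x)=O(\rho^j)$. Take a direction $h=(u,G-F)$ and put $\ell=1\vee(|u|+\|G-F\|)$. A Taylor expansion with step $\varrho_0\rho^{j/2}/\ell$ and Lemma \ref{lem:smooth} give, at $(\theta_0,F)$,
\[
|\partial_hL_{j+1}(y)-\partial_hL_j(x)|\le Cj^2\rho^{j/2}\ell .
\]
Since $\|[z]-F\|\le C(1+z)^s$, there are limits $\nabla$ and $w$, not depending on $x$, with
\begin{align}\label{eq:wconv}
|\nabla_j(x,\theta_0,F)-\nabla|\le C\rho^j,\qquad|w_j(z;x,\theta_0,F)-w(z)|\le C\rho^j(1+z)^s .
\end{align}
The function $w$ inherits the growth bound and the zero mean of $w_j$. By Lemmas \ref{lem:smooth} and \ref{lem:gap}, the remainder in \eqref{eq:diff} is at most $C(j^2\varrho^2+\rho^j)$ for every $j$. Taking $j$ of order $|\log\varrho|$ proves \eqref{eq:diff}.

It remains to prove the monotonicity statements. By Ces\`aro summation, $w=\lim_j\zeta_j/j$. Each term of \eqref{eq:zeta} is nondecreasing in $z$. For $r<i\le j-r$, write $\Pi=\mathbf a'A(z_{i+r})\cdots A(z_{i-r})\mathbf b$, where the vectors $\mathbf a,\mathbf b\ge0$ collect the other factors. Then $f_j\le C\,\EE(|\mathbf a||\mathbf b|)^s$. With probability at least $M^{-2r}$, independently of $\mathbf a$ and $\mathbf b$, the $2r$ neighbors of $z_i$ lie in $[1/M,M]$. On this event $\Pi=|\mathbf a||\mathbf b|(n_0+n_1z_i)$ with $n_0\in[0,C]$ and $n_1\in[c,C]$. Therefore, for $z_2>z_1$,
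\[
w(z_2)-w(z_1)\ge c\min_{n_0\in[0,C],\,n_1\in[c,C]}\big\{(n_0+n_1z_2)^s-(n_0+n_1z_1)^s\big\}.
\]
The minimum is positive, and it is at least $c(z_2^s-z_1^s)$ when $z_1\ge1$.
\end{proof}

Let $\mathcal E$ be the event that $|\bar G_{\vartheta_0}(z)^{1/2}-\bar F(z)^{1/2}|\le c_n$ for all $z\ge0$. It depends only on the pilot innovations. On $\mathcal E$,
\begin{align}\label{eq:band}
|\bar F-\bar G_{\vartheta_0}|\le c_n(2\bar G_{\vartheta_0}^{1/2}+c_n),\qquad 0\le\bar F-\bar G^-_{\vartheta_0}\le\bar F\wedge4c_n\bar F^{1/2}.
\end{align}

\begin{lemma}\label{lem:cover}
Under Assumption \ref{as:1}, $\PP[\mathcal E\cap\{\vartheta_0\in\mathcal C_n\}]\ge1-\delta_n$.
\end{lemma}

\begin{proof}
At $\vartheta_0$ the $\mu_j$ are i.i.d. By symmetry, (C1) fails with probability at most $k/(m+k)$.

With $H_t=H(Z_t)-\EE H(Z_t)$, the statistic in (C2) equals $\av{\chi_tH_t}_P-\av{\chi_t}_P\av{H_t}_P$. The instruments are predictable and lie in $[0,1]$. By the Azuma--Hoeffding inequality, each of the $k+d+1$ martingale averages exceeds $c_n$ in modulus with probability at most $2e^{-2k}$.

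For $\mathcal E$ it suffices, by the quantile transform, to consider the empirical distribution function $\Gamma$ of $m$ uniform variables. Suppose that $|\Gamma(x)^{1/2}-x^{1/2}|>c_n$ for some $x$, and put $i=m\Gamma(x)$. By monotonicity, either $\Gamma(x_i)\ge i/m$ at the point with $x_i^{1/2}=(i/m)^{1/2}-c_n>0$, or $\Gamma(x_i)\le i/m$ at the point with $x_i^{1/2}=(i/m)^{1/2}+c_n<1$. There are at most $2m$ such events. The Kullback--Leibler divergence between Bernoulli laws with parameters $i/m$ and $x_i$ is at least $((i/m)^{1/2}-x_i^{1/2})^2=k/m$. By Chernoff's bound, each event has probability at most $e^{-k}$.
\end{proof}

From now on $Y=\tO(a_n)$ means that $\sup|Y|=O_p(n^\varepsilon a_n)$ for every $\varepsilon>0$. The supremum runs over $\vartheta\in\mathcal C_n$, $x\in\mathbb S$ and all free indices. Time indices are restricted so that only residuals with $2rm<t\le n$ occur. Under Assumption \ref{as:4}, the numbers $k$, $b$ and $n/m$ are $\tO(1)$, and $\rho^k$ vanishes faster than any power of $n$. Without an argument, $D_t^\circ$ and $V_t$ are computed from $\theta_0$ and the true innovations.

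\begin{lemma}\label{lem:filter}
(i) The entries of $D_t^\circ(\vartheta)$ lie in $[0,k]$. Their first two derivatives with respect to $\log\theta$ and the logarithms of the $k$ inputs are bounded by $Ck^3$.

Under Assumptions \ref{as:1}--\ref{as:4} the following statements hold as well.

(ii) The variable $\sup_\Theta\big(|D_t(\theta)|+|\partial D_t(\theta)/\partial\log\theta'|^{1/2}\big)$ has an exponentially decaying tail.

(iii) For $y\in\{0,y^0\}$, almost surely,
\[
\sup_\Theta\big(|\tilde\sigma_t^2(\theta,y)-\sigma_t^2(\theta)|+|\partial\log\tilde\sigma_t^2(\theta,y)/\partial\log\theta-D_t(\theta)|\big)=O(\rho^t).
\]

(iv) $\EE|D_t^\circ-D_t|^2\le C\rho^k$.
\end{lemma}

\begin{proof}
Let $\pi_j$ be the coefficients of the power series $1/(1-\sum_i\beta_iz^i)$, and let $\varpi_j=\sum_i\alpha_i\pi_{j-i}$, so that $\varpi_0=0$. Both are polynomials in $\theta$ of degree at most $j$ with nonnegative coefficients, and both are bounded by $C\rho^j$ on $\Theta$. We have
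\[
\sigma_t^2(\theta)=\sum_{j\ge0}(\pi_j+\varpi_jX_{t-j}),\qquad \tilde\sigma_t^2(\theta,y)=\sum_{j<t}(\pi_j+\varpi_jX_{t-j})+\sum_{i\le r\wedge t}\pi_{t-i}y_i .
\]

(i) Each entry is a ratio of polynomials in $\theta$ and the inputs, with nonnegative coefficients and degree at most $2k$. The denominator is at least one, and the numerator is at most $k$ times the denominator. A logarithmic derivative multiplies each monomial by at most $2k$.

(ii) For every $J$, a derivative of order $i\le2$ of $\sigma_t^2(\theta)$ in $\log\theta$ is at most $J^i\sigma_t^2(\theta)+C\sum_{j>J}j^2\rho^j(1+X_{t-j})$. By Markov's inequality with exponent $\iota$, the second term exceeds one with probability at most $C\rho^J$. Now use $\sigma_t^2(\theta)\ge1$.

(iii) The two variances, and their first derivatives, differ by at most $C\sum_{j\ge t}j\rho^j(1+X_{t-j})+Ct\rho^t|y|$. Both variances are at least one, and $\sup_\Theta|D_t(\theta)|=O(t)$ almost surely by (ii).

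(iv) At time $t-j$, where $j\le k$, the true and the artificial state vectors differ by $A_{t-j-1}\cdots A_{t-k}(x_{t-k}-e_1)$. By Proposition \ref{prop:crit} with $s=\iota$, this difference has $\iota$th moment at most $C\rho^{k-j}$. The same then holds for the difference of the squared observations. By the series above, the numerators of $D_t$ and $D_t^\circ$ differ by a variable with $\iota$th moment at most $C\rho^k$, and so do the denominators. With (i) we obtain $\EE|D_t^\circ-D_t|^\iota\le C\rho^k$. Since $\EE|D_t^\circ-D_t|^4\le Ck^4$, H\"older's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:local}
Under Assumptions \ref{as:1}--\ref{as:4}, with probability tending to one all $\vartheta\in\mathcal C_n$ have $\theta=\theta_0e^u$ for some $u\in\R^d$. Moreover,
\[
u=\tO(n^{-1/2}),\qquad \log\big(\tilde\sigma_t^2(\vartheta)/\sigma_t^2\big)=u'D_t+\tO(n^{-1})=\tO(n^{-1/2}).
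\]
\end{lemma}

\begin{proof}
\emph{Presample values.} Let $\bar\beta\in(0,1)$ bound $\sum_j\beta_j$ on $\Theta$. Let $m_j\ge0$ be the maximum of $\tilde\sigma_t^2(\theta,y)-\tilde\sigma_t^2(\theta,0)$ over the group $(j-1)r<t\le jr$. The recursion gives $m_{j+1}\le\bar\beta m_j$. For suitable $C$ and $c$, the following two events have probability tending to one. First, $X_t$ and $\sup_\Theta\tilde\sigma_t^2(\theta,0)$ are at most $n^C$ for all $t\le n$. Second, $X_t\ge Z_t\ge c$ throughout some group $i$ with $2m-k<i\le2m$. On these events (C1) yields a $j\le m$ such that either $m_j=0$ or
\[
\frac{n^C}{m_j}\ge\mu_j\ge\mu_i\ge\frac{c}{n^C+\bar\beta^{m-k}m_j}.
\]
For large $n$ this forces $m_j\le2n^{2C}/c$, and so $m_l\le2\bar\beta^mn^{2C}/c$ for $l>2m$. Together with Lemma \ref{lem:filter}(iii), this lets us replace all filtered quantities with $t>2rm$ by their stationary versions. The error is uniformly smaller than any power of $n$.

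\emph{Consistency.} The function
\[
\Gamma(\theta,\theta^*)=\Cov\big[H(\sigma_t^2(\theta^*)/\sigma_t^2(\theta)),H(X_t/\sigma_t^2(\theta))\big]
\]
is continuous on $\Theta^2$. With $Q=\sigma_t^2/\sigma_t^2(\theta)$ we have $\Gamma(\theta,\theta_0)=\Cov[H(Q),\int H(Qz)F(dz)]$. Both variables are strictly increasing in $Q$, so this covariance is positive for $\theta\ne\theta_0$. Given $\varepsilon>0$, compactness provides an $i$ such that $\Gamma(\theta,\theta^{(i)})$ is bounded away from zero on $|\theta-\theta_0|\ge\varepsilon$. By the uniform ergodic theorem, (C2) excludes all these $\theta$ with probability tending to one.

\emph{Rate.} Lemma \ref{lem:filter}(ii) gives $\max_{t\le n}\sup_\Theta|D_t(\theta)|=O_p(\log n)$. So with probability tending to one the last $d$ instruments are not clipped. Let $\Gamma_n(u)$ be the pilot covariance of $D_t(\theta)$ and $H(X_t/\sigma_t^2(\theta))$ at $\theta=\theta_0e^u$. Then (C2) gives $\Gamma_n(u)=\tO(n^{-1/2})$. Also $\Gamma_n(0)=O_p(m^{-1/2})$, by the martingale decomposition used in Lemma \ref{lem:cover}. By the uniform ergodic theorem, the Jacobian of $\Gamma_n$ converges uniformly near zero to a continuous limit. Its value at zero is $-\EE[\dot H(Z_t)]\Sigma$, which is nonsingular. Hence $u=\tO(n^{-1/2})$. A Taylor expansion and Lemma \ref{lem:filter}(ii) give the last claim.
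\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
On $\mathcal E$, \eqref{eq:band} and monotonicity give $\tau(\theta_0,G_{\vartheta_0}^-)\le T$. Lemma \ref{lem:cover} proves the coverage statement.

By Lemma \ref{lem:local} there is $\varepsilon_n=\tO(n^{-1/2})$ such that $\theta\ge e^{-\varepsilon_n}\theta_0$ and $\bar G_\vartheta^-(z)\ge\bar G_{\vartheta_0}^-(e^{\varepsilon_n}z)$ on $\mathcal C_n$. Therefore $\underline T_n\ge e^{-2s\varepsilon_n}\tau(\theta_0,G_{\vartheta_0}^-)$.

(i) If $\EE Z_t^s<\infty$, then \eqref{eq:band} and dominated convergence give $\|G_{\vartheta_0}^--F\|\to0$ on $\mathcal E$, and Proposition \ref{prop:diff} applies. Otherwise, keeping only the upper left entries in \eqref{eq:tau} shows that $\tau(\theta_0,G_{\vartheta_0}^-)\ge\alpha_{01}^s\int z^sdG_{\vartheta_0}^-$. This diverges by \eqref{eq:band} and Fatou's lemma.

(ii) Split the integral of $v\cdot(\bar F\wedge4c_n\bar F^{1/2})$ at $z=c_n^{-2/(s\nu)}$. This gives $\|G_{\vartheta_0}^--F\|=O(c_n^{2-2/\nu}\log n)$ on $\mathcal E$. Lemma \ref{lem:smooth}, together with Lemma \ref{lem:gap}(ii) for $j=k$, then gives $T-\tau(\theta_0,G_{\vartheta_0}^-)=\tO(n^{-1+1/\nu})$.

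(iii) Take $M=Cn^{1/(s\nu)}$ with $C$ so large that $n\bar F(M)\le\varepsilon$. Keep $\theta_0$ and the presample values, and clip the innovations at $\pm\sqrt M$. The new model satisfies Assumption \ref{as:1}, and its sample equals the original one with probability at least $1-\varepsilon$. Hence $\PP[T_n^\dagger\le\tau(\theta_0,F^M)]\ge1-\alpha-\varepsilon$. We have $\|F^M-F\|=O(n^{-1+1/\nu})$ and
\[
\int w\,d(F-F^M)\ge c\int(z^s-M^s)_+\,dF\ge cn^{-1+1/\nu}.
\]
The claim follows from \eqref{eq:diff}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
Since $w$ is strictly increasing and $F$ is not a point mass, $\varsigma>0$. The $\varphi_t$ are stationary, ergodic and square-integrable martingale differences, so $S_n\overset{d}{\to}N(0,\varsigma^2)$.

We repeatedly use a consequence of Chebyshev's inequality. If a function of $(\eta_{t-2k},\dots,\eta_t)$ has variance $n^{o(1)}$, then its averages over $P$ and over $I$ equal its mean up to $\tO(n^{-1/2})$. This holds simultaneously for $n^{o(1)}$ such functions. By Lemma \ref{lem:filter}(iv), $D_t$ may be replaced by $D_t^\circ$ in these averages.

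\emph{Step 1: the function $W$.} The moment condition gives $\max_{t\le n}Z_t=o_p(K)$. By Lemma \ref{lem:local} we may therefore assume that none of the $Z_t(\vartheta)$ used below exceeds $K$.

Let $\hat F$ be the empirical law of the true $Z_t$ over $P$ or over $I$. Since $\bar F(z)\le C(1+z)^{-2s}$,
\[
\EE\|\hat F^K-F^K\|\le\int_0^Kv\,(\bar F/m)^{1/2}dz=O(m^{-1/2}\log n),\qquad\|F^K-F\|=O(n^{-1/2}).
\]
As $zv(z)\le(1+z)^s$, passing from innovations to residuals moves $\hat F$ by $\tO(n^{-1/2})\av{(1+Z_t)^s}$. Writing $G_{\vartheta,I}$ for the empirical law of $Z_t(\vartheta)$ over $I$, we conclude that
\begin{align}\label{eq:emp}
\|G_\vartheta-F\|+\|G_{\vartheta,I}-F\|=\tO(n^{-1/2}).
\end{align}
Markov's inequality gives $\bar G_\vartheta(z)\le O_p(1)(1+z)^{-2s}$. So the integral in $R$ is $O_p(c_n\log n+c_n^2\sqrt n)$. Also $\kappa(G_\vartheta^-)\ge\kappa(G_\vartheta)-2c_n$ stays away from zero. Hence $R=\tO(n^{-1})$.

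Write $[z]-G_\vartheta=([z]-F)+(F-G_\vartheta)$. Lemmas \ref{lem:smooth} and \ref{lem:gap}, together with \eqref{eq:wconv}, \eqref{eq:emp} and $T=1$, give uniformly in $z$
\begin{align}\label{eq:W}
W(z)=w(z\wedge K)+\tO(n^{-1/2})(1+z\wedge K)^s,\qquad\nabla_k(x,\theta,G_\vartheta)=\nabla+\tO(n^{-1/2}).
\end{align}
Since $w\ge w(0)$ and $K^s=\sqrt n$, it follows that $\sup_z(-W(z))_+=\tO(1)$.

\emph{Step 2: the other pilot quantities.} By Lemmas \ref{lem:filter}(i) and \ref{lem:local}, the values of $D_t^\circ$, $V_t$, $B$ and $\dot B$ at $\vartheta$ and at $\vartheta_0$ differ by $\tO(n^{-1/2})$. By Lemma \ref{lem:filter}(iv) and the mean ergodic theorem, $V_t-(D_t-\Omega)\to0$ in $L^2$. Thus $\Sigma_n=\EE[D_t^\circ V_t']\to\Sigma$, and
\[
\hat\gamma=\gamma_n+\tO(n^{-1/2}),\qquad\gamma_n=\Sigma_n^{-1}g\to\Sigma^{-1}g .
\]

Let $\mathcal I_n$ be the maximum of $2\EE\dot\chi-\Var\chi-\lambda'\lambda/k$ over $\chi=\lambda'(B-\EE B)$, and let $\chi_n$ be the maximizer. Then $\mathcal I_n\to\mathcal I$ and $\EE\dot\chi_n=\mathcal I_n\ge\Var\chi_n$. The population version of $\hat\psi$ is $\psi_n=\chi_n/\mathcal I_n$, which satisfies $\EE\psi_n=0$ and $\EE\dot\psi_n=1$. The matrix inverted in step 3 of Algorithm \ref{alg} has eigenvalues at least $1/k$. So, as polynomials in $U$, $\psi_n$ has coefficients of size $n^{o(1)}$ and $\hat\psi-\psi_n$ has coefficients $\tO(n^{-1/2})$. In particular, $\Lambda=\tO(1)$.

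If $\mathcal I<\infty$, then $\EE(\chi_n-\psi_0)^2=\Var\chi_n-2\mathcal I_n+\mathcal I\le\mathcal I-\mathcal I_n$. If $\mathcal I=\infty$, then $\EE\psi_n^2\le1/\mathcal I_n$. In both cases $\psi_n\to\psi$ in $L^2$.

\emph{Step 3: the first summand.} Using \eqref{eq:emp}, we apply in turn Lemma \ref{lem:smooth}, Lemma \ref{lem:gap}(ii) and Proposition \ref{prop:diff}:
\begin{align*}
\av{W(Z_t(\vartheta))}_I&=L_k(x,\theta,G_{\vartheta,I})+\tO(n^{-1})=\log\tau(\theta,G_{\vartheta,I})+\tO(n^{-1})\\
&=\nabla'u+\av{w(Z_t(\vartheta))}_I+\tO(n^{-1}).
\end{align*}
By \eqref{eq:wconv}, we may interchange $w$ and $w_k=w_k(\cdot;e_1,\theta_0,F)$ with negligible error. Lemmas \ref{lem:smooth} and \ref{lem:local} give
\[
\av{w_k(Z_t(\vartheta))}_I=\av{w_k(Z_t)}_I-\av{\dot w_k(Z_t)D_t'}_Iu+\tO(n^{-1}).
\]
Here $\av{\dot w_k(Z_t)D_t}_I=\nabla^+\Omega+\tO(n^{-1/2})$, because $\EE\dot w_k(Z_t)=\nabla_k^+(e_1,\theta_0,F)$. Hence
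\begin{align}\label{eq:first}
\av{W(Z_t(\vartheta))}_I=\av{w(Z_t)}_I+g'u+\tO(n^{-1}).
\end{align}

\emph{Step 4: the second summand.} Lemmas \ref{lem:filter} and \ref{lem:local} give
\begin{align*}
V_t(\vartheta)&=V_t+M_tu+\tO(n^{-1}),\\
\hat\psi(\eta_t(\vartheta))&=\psi_n(\eta_t)-\dot\psi_n(\eta_t)D_t'u+(\hat\psi-\psi_n)(\eta_t)+\tO(n^{-1}).
\end{align*}
The matrix $M_t$ is predictable, does not depend on $\vartheta$, and has second moment $n^{o(1)}$. We multiply the two expansions and average over $I$. The martingale average $\av{M_t\psi_n(\eta_t)}_I$ is $\tO(n^{-1/2})$. Since $\EE V_t=0$, so are the averages $\av{V_tU^i(\eta_t)}_I$ for $0\le i\le k$. This gives $\av{V_t(\hat\psi-\psi_n)(\eta_t)}_I=\tO(n^{-1})$. Finally, $\av{V_t\dot\psi_n(\eta_t)D_t'}_I=\Sigma_n'+\tO(n^{-1/2})$. Therefore
\[
\av{V_t(\vartheta)\hat\psi(\eta_t(\vartheta))}_I=\av{V_t\psi_n(\eta_t)}_I-\Sigma_n'u+\tO(n^{-1}).
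\]
The right-hand side is $\tO(n^{-1/2})$, and $\gamma_n'\Sigma_n'=g'$. Thus
\begin{align}\label{eq:second}
\hat\gamma'\av{V_t(\vartheta)\hat\psi(\eta_t(\vartheta))}_I=\gamma_n'\av{V_t\psi_n(\eta_t)}_I-g'u+\tO(n^{-1}).
\end{align}

\emph{Step 5: the bootstrap.} Put $\varphi_{n,t}=w(Z_t)+\gamma_n'V_t\psi_n(\eta_t)$ and $Y_j^0=\sum_{t\in I_j}\varphi_{n,t}$. The terms $g'u$ in \eqref{eq:first} and \eqref{eq:second} cancel, so $\sum_j(Y_j-Y_j^0)=\tO(1)$. By \eqref{eq:W} and Step 2, $|Y_j-Y_j^0|\le\tO(n^{-1/2})\sum_{t\in I_j}(1+Z_t)^s$. Hence also $\sum_j(Y_j-Y_j^0)^2=\tO(1)$.

The martingale differences $\varphi_{n,t}-\varphi_t$ tend to zero in $L^2$, and $Nb/n\to1$. Thus $n^{-1/2}\sum_jY_j^0=S_n+o_p(1)$. Likewise, $Y_1^0/\sqrt b$ converges in law to $N(0,\varsigma^2)$, with convergence of second moments. So $(Y_1^0)^2/b$ is uniformly integrable. The $Y_j^0$ are i.i.d.\ and $N\to\infty$. It follows that $n^{-1}\sum_j(Y_j^0)^2\overset{p}{\to}\varsigma^2$ and $\max_j|Y_j^0|=o_p(\sqrt n)$. All three conclusions carry over to the $Y_j$, uniformly in $\vartheta$ and $x$.

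With $s_n^2=\sum_jY_j^2+\Lambda^2$, the Berry--Esseen theorem gives
\[
\Big|p_n^*(\vartheta,x)-\Phi\Big(\frac{\Lambda-\sum_jY_j}{s_n}\Big)\Big|\le C\,\frac{\Lambda\vee\max_j|Y_j|}{s_n},
\]
which completes the proof.
\end{proof}

The following result was conjectured by Gaffke (2005) and proved by Vlassis and Thomas (2026); see also Ming et al.\ (2026, Section 2.1). We use it without proof.

\begin{lemma}\label{lem:gaffke}
Let $\mathsf X_1,\dots,\mathsf X_N$ be independent and nonnegative with means at most one. Let $(\mathsf D_0,\dots,\mathsf D_N)$ be Dirichlet$(1,\dots,1)$ and independent of them. Then $p=\PP[\sum_{j=1}^N\mathsf D_j\mathsf X_j\le1\mid\mathsf X_1,\dots,\mathsf X_N]$ satisfies $\PP[p\le\alpha]\le\alpha$ for all $\alpha\in[0,1]$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) We may assume $\alpha\ge\delta_n$. On $\mathcal E\cap\{\vartheta_0\in\mathcal C_n\}$ the true candidate enters the supremum in \eqref{eq:p}, because $\tau(\theta_0,G_{\vartheta_0}^-)\le T\le1$. By Lemma \ref{lem:cover}, it suffices to find $x\in\mathbb S$ with
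\begin{align}\label{eq:goal}
\PP\big[\mathcal E\cap\{p_n^*(\vartheta_0,x)\le\alpha-\delta_n\}\big]\le\alpha-\delta_n .
\end{align}
If $\theta_0=0$ or $F=[0]$, then $p_n^*(\vartheta_0,x)=1$. Otherwise Lemma \ref{lem:gap}(i) provides a nonrandom $x$ with
\[
L_k(x,\theta_0,F^K)\le\log\tau(\theta_0,F^K)\le\log T\le0 .
\]

Condition on the presample values and on all innovations up to the end of $P$. Suppose that $\mathcal E$ occurs and that Algorithm \ref{alg} does not return one by default. Then $W$, $\hat\gamma$, $\hat\psi$ and $\Lambda$ are fixed. On the segment from $G_{\vartheta_0}^K$ to $F^K$ we have $\kappa\ge\kappa(G_{\vartheta_0}^-)$. By \eqref{eq:band}, $\|F^K-G_{\vartheta_0}^K\|$ is at most the integral in the definition of $R$. So, by the explicit constant in Lemma \ref{lem:smooth}, $R$ bounds the remainder of the first-order Taylor expansion of $L_k$ along this segment. Hence
\[
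\int W\,dF\le L_k(x,\theta_0,F^K)\le0 .
\]

For $t\in I$, the variables $D_t^\circ,\dots,D_{t-k}^\circ$ are one and the same bounded function of $k$ consecutive innovations, all of them later than $P$ and earlier than $t$. Thus $V_t$ has mean zero and is independent of $\eta_t$. Each $Y_j$ depends only on the innovations in stretch $j$. The $Y_j$ are therefore conditionally independent with nonpositive means, and $Y_j\ge-\Lambda$ by Lemma \ref{lem:filter}(i).

Apply Lemma \ref{lem:gaffke} with $\mathsf X_j=1+Y_j/\Lambda$ and $\mathsf D_j=\xi_j^*/\sum_{i=0}^N\xi_i^*$. The event $\sum_{j\ge1}\mathsf D_j\mathsf X_j\le1$ is the event $\sum_{j\ge1}\xi_j^*Y_j\le\xi_0^*\Lambda$. This proves \eqref{eq:goal}.

(ii) If $\underline T_n>1$, the set in \eqref{eq:p} is empty and $\hat p_n=\delta_n$. Apply Theorem \ref{thm:bound}(i).

(iii) The set in \eqref{eq:p} is nonempty with probability at least $1-\delta_n$. Apply Theorem \ref{thm:boot}.
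\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
In the coordinates $(\operatorname{sign}\eta,\log\eta^2)$ a change of scale is a shift. Under Assumption \ref{as:5}, the square root of the density in these coordinates has a square-integrable derivative (see Lehmann and Romano, 2005, Section 12.2). As $\chi$ and $\dot\chi$ are bounded, the same is true for $(1+\chi/\sqrt n)\mathfrak f$, uniformly in large $n$. Put $\theta_n=\theta_0e^{u/\sqrt n}$.

\emph{Presample values.} By Proposition \ref{prop:crit} with $s=\iota$, there is a $j$ with $\EE|A_j\cdots A_1|^\iota<1/2$. This inequality persists for the perturbed model when $n$ is large. The series for its stationary state vector thus converges in $L^\iota$, uniformly in $n$. So $\PP_{n,h}$ is well defined, and its presample vector $y^n$ converges in law to $y^0$. Couple the two so that $y^n\to y^0$ almost surely.

Let $\tilde\PP_{n,h}$ be the law under which the unperturbed model holds for $t\le0$ and the perturbed model for $t\ge1$. For any data, $|\log\tilde\sigma_t^2(\theta_n,y^n)-\log\tilde\sigma_t^2(\theta_n,y^0)|\le C\rho^t|y^n-y^0|$. Given $(y^n,y^0)$, the Hellinger affinity of the two laws of the sample is therefore at least $\prod_t(1-C\rho^{2t}|y^n-y^0|^2)_+$, which tends to one. We may thus replace $\PP_{n,h}$ by $\tilde\PP_{n,h}$.

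\emph{Local asymptotic normality.} We follow the argument of Swensen (1985). Put $\ell_t=u'D_t\psi_0(\eta_t)+\chi(\eta_t)$ and $a_t=\log(\tilde\sigma_t^2(\theta_n,y^0)/\sigma_t^2)$. Lemma \ref{lem:filter}(ii)--(iii) gives $\sum_{t\le n}(a_t-u'D_t/\sqrt n)^2\overset{p}{\to}0$ and $\max_{t\le n}|a_t|\overset{p}{\to}0$. Let $(1+b_t)^2$, with $b_t\ge-1$, be the conditional likelihood ratio of observation $t$ under $\tilde\PP_{n,h}$ with respect to $\PP$. Write $\EE_{t-1}$ for expectation given the past. Differentiability in quadratic mean gives
\[
\sum_t\EE_{t-1}\Big(b_t-\frac{\ell_t}{2\sqrt n}\Big)^2\overset{p}{\to}0,\qquad\sum_t\big(1-\EE_{t-1}(1+b_t)^2\big)\overset{p}{\to}0 .
\]
It follows that $\max_t|b_t|\overset{p}{\to}0$, that $\sum_tb_t^2\overset{p}{\to}\EE\ell_t^2/4$, and that $2\sum_tb_t=n^{-1/2}\sum_t\ell_t-\EE\ell_t^2/4+o_p(1)$. The log-likelihood ratio is therefore
\begin{align}\label{eq:lan}
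2\sum_{t=1}^n\log(1+b_t)=\frac1{\sqrt n}\sum_{t=1}^n\ell_t-\frac12\EE\ell_t^2+o_p(1).
\end{align}

\emph{Power.} Integration by parts and Lemma \ref{lem:smooth} give $\EE[w_j(Z_t)\psi_0(\eta_t)]=\EE\dot w_j(Z_t)=\nabla_j^+$ at $(e_1,\theta_0,F)$. By \eqref{eq:wconv}, $\EE[w\psi_0]=\nabla^+$. Hence
\[
\EE[\varphi_t\ell_t]=\nabla^+\Omega'u+\EE[w\chi]+g'u=\lambda_h .
\]
Theorem \ref{thm:main}(iii), \eqref{eq:lan} and Le Cam's third lemma give \eqref{eq:power}.

\emph{Upper bound.} With $u_0=\Sigma^{-1}g/\mathcal I$ we have $\varphi_t=u_0'D_t\psi_0+(w-u_0'\Omega\psi_0)$. Since $\mathcal P$ is dense in $L^2$, the variable $\varphi_t$ lies in the closure of the linear space of scores $\ell_t$. Let $\lambda_h>0$ and $\varepsilon>0$. Approximating $\ell_t-(1+\varepsilon)\lambda_h\varphi_t/\varsigma^2$, we find $\tilde h$ with score $\tilde\ell_t$ such that
\[
\lambda_{\tilde h}<0,\qquad\upsilon:=\big(\EE(\ell_t-\tilde\ell_t)^2\big)^{1/2}\le(1+2\varepsilon)\lambda_h/\varsigma .
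\]
By \eqref{eq:lan} and the third lemma, the log-likelihood ratio of $\tilde\PP_{n,h}$ to $\tilde\PP_{n,\tilde h}$ converges under the latter to $N(-\upsilon^2/2,\upsilon^2)$. The competing tests have asymptotic level $\alpha$ under $\tilde\PP_{n,\tilde h}$. By the Neyman--Pearson lemma, their limiting power at $h$ is at most $\Phi(\upsilon-\Phi^{-1}(1-\alpha))$. Let $\varepsilon\to0$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27.

Berger, R. L. and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89.

Berkes, I., L. Horv\'ath and P. Kokoszka (2003). Estimation of the maximal moment exponent of a GARCH(1,1) sequence. \emph{Econometric Theory} 19.

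Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Transactions of the American Mathematical Society} 85.

Buraczewski, D., E. Damek, Y. Guivarc'h and S. Mentemeier (2014). On multidimensional Mandelbrot cascades. \emph{Journal of Difference Equations and Applications} 20.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Annals of the Institute of Statistical Mathematics} 37.

Cs\'aji, B. C. (2016). Score permutation based finite sample inference for generalized autoregressive conditional heteroskedasticity (GARCH) models. \emph{Proceedings of Machine Learning Research} 51.

Drost, F. C. and C. A. J. Klaassen (1997). Efficient estimation in semiparametric GARCH models. \emph{Journal of Econometrics} 81.

Francq, C. and J.-M. Zako\"ian (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10.

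Francq, C. and J.-M. Zako\"ian (2021). Testing the existence of moments and estimating the tail index of augmented GARCH processes. MPRA Paper 110511.

Francq, C. and J.-M. Zako\"ian (2022). Testing the existence of moments for GARCH processes. \emph{Journal of Econometrics} 227.

Francq, C. and J.-M. Zako\"ian (2024). Finite moments testing in a general class of nonlinear time series models. MPRA Paper 121193.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Mathematical Methods of Statistics} 14.

Hairer, M., J. C. Mattingly and M. Scheutzow (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probability Theory and Related Fields} 149.

Heinemann, A. (2019). A bootstrap test for the existence of moments for GARCH processes. arXiv:1902.01808.

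Huber, P. J. (1981). \emph{Robust Statistics}. Wiley.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica} 131.

Lehmann, E. L. and J. P. Romano (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.

Ling, S. and M. McAleer (2002). Necessary and sufficient moment conditions for the GARCH($r,s$) and asymmetric power GARCH($r,s$) models. \emph{Econometric Theory} 18.

Ming, J., A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In U. Grenander (Ed.), \emph{Probability and Statistics}. Wiley.

Romano, J. P. and M. Wolf (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Annals of Statistics} 28.

Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Annals of Statistics} 9.

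Swensen, A. R. (1985). The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. \emph{Journal of Multivariate Analysis} 16.

Vlassis, N. and P. S. Thomas (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

}

\end{document}
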